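\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}

\title{Attribute-Efficient Sparse Polynomial Regression\\ with Highly Correlated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of a polynomial with $k$ monomials and degree $D$ in $d$ variables from random noiseless examples. When the variables are highly correlated, a polynomial-time algorithm with sample size polylogarithmic in $d$ was known only for a single monomial and Gaussian covariates. We give such an algorithm for every fixed $k$. The covariates may follow any unknown centered log-concave distribution with unit variances in which every $2k$ variables have a covariance matrix with smallest eigenvalue at least $\kappa>0$. The full covariance matrix may be singular, and the condition $\kappa>0$ is necessary even to identify a $k$-sparse linear function. With probability at least $1-\delta$, the algorithm recovers the polynomial exactly from $n=(2kD/\kappa)^{\mathcal O(k^4)}\log(d/\delta)$ examples in time $(dn)^{\mathcal O(k)}$. It uses the examples in which a few covariates are close to zero. On these examples the small covariates can be rescaled almost without disturbing the others, and the exponents can be read from the scaling symmetries of the response.
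\end{abstract}

\section{Introduction}

We consider a regression problem in which the response $y\in\R$ is a sparse polynomial of the covariates $x\in\R^d$,
\begin{equation}\label{eq:model}
y=f(x)=\sum_{j=1}^k c_j\,x^{\alpha_j},\qquad x^{\alpha}\triangleq\prod_{i=1}^d x_i^{\alpha_i}.
\end{equation}
The coefficients $c_j$ are arbitrary nonzero reals. The exponent vectors $\alpha_j\in\mathbb Z_{\ge0}^d$ are distinct and satisfy $\|\alpha_j\|_1\le D$, where $D\ge1$. The task is to recover all pairs $(c_j,\alpha_j)$ from independent copies of $(x,y)$. At most $kD$ covariates occur in $f$, and we call them \emph{relevant}. An algorithm is \emph{attribute-efficient} if, for fixed $k$, its sample size is polynomial in $D$ and $\log d$. Our interest is in covariates that are strongly correlated and may satisfy exact linear relations.

\paragraph{Motivation}
Model \eqref{eq:model} is the simplest extension of sparse linear regression to interactions of high order. Very few examples determine $f$, but there are $\binom{d+D}{D}$ candidate monomials, so the difficulty is computational. Earlier approaches fall into four groups.
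\begin{enumerate}
\item \emph{Lifting.} Linear regression on all candidate monomials takes time $d^{\mathcal O(D)}$.
\item \emph{Chosen inputs.} Sparse interpolation is efficient when the learner selects the evaluation points \citep{BT88}. Random examples do not give this access.
\item \emph{Independent covariates.} \citet{APVZ14} learn sparse polynomials under Gaussian or uniform product distributions. Their running time is polynomial in $d$ and $k$ and exponential in $D$. On the uniform Boolean cube, \citet{KSDK14} obtain time polynomial in $d$ and $2^k$ under a genericity condition on the coefficients.
\item \emph{The logarithmic transform.} For $k=1$, the quantity $\log|y|$ is an affine function of the variables $\log|x_i|$. \citet{ADHV19} prove that the Lasso on these variables is attribute-efficient for centered Gaussian covariates, provided only that the pairwise correlations are bounded away from $\pm1$.
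\end{enumerate}
The last of these is the closest earlier work. It took up the problem of learning sparse polynomials attribute-efficiently under non-product distributions, and solved it for one monomial under the minimal condition for identifiability. Its reduction to linear regression fails as soon as a second monomial is added. To our knowledge the problem has remained open for every $k\ge2$, even for Gaussian covariates and even if $\mathrm{poly}(d,D)$ examples are allowed. Table~\ref{tab:compare} compares the known guarantees with ours.

\begin{table}[h!]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
& Monomials & Covariates & Samples & Time\\ \midrule
Lifting & any $k$ & correlated & $d^{\mathcal O(D)}$ & $d^{\mathcal O(D)}$\\
\citet{APVZ14} & any $k$ & product & exp.\ in $D$ & exp.\ in $D$\\
\citet{ADHV19} & $k=1$ & correlated Gaussian & $\mathrm{poly}(D,\log d)$ & $\mathrm{poly}(d,D)$\\
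\textbf{This paper} & any fixed $k$ & correlated log-concave & $\mathrm{poly}(D)\log d$ & $\mathrm{poly}(d,D)$\\
\bottomrule
\end{tabular}
\caption{Learning sparse polynomials from random examples. The bounds in the last two rows are also polynomial in the inverse of the conditioning parameter $\kappa$.}
\label{tab:compare}
\end{table}

\paragraph{Contributions}
We solve the problem for every fixed number of monomials, again under the minimal condition for identifiability. We also replace Gaussianity by log-concavity.

\begin{theorem}[Informal]\label{thm:informal}
Let $x$ be centered and log-concave with unit variances. Suppose that the covariance matrix of any $2k$ of its coordinates has smallest eigenvalue at least $\kappa$. For fixed $k$, the polynomial \eqref{eq:model} can be recovered exactly, with high probability, from $\mathrm{poly}(D/\kappa)\log d$ examples in time $\mathrm{poly}(d,D/\kappa)$.
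\end{theorem}

For $k=1$ the eigenvalue condition says that all pairwise correlations are at most $1-\kappa$ in absolute value, which is the condition of \citet{ADHV19}. Nothing is assumed about the sizes or signs of the coefficients, the individual degrees, or the overlaps between monomials.

\paragraph{Symmetry test}
Apart from cancellation, $\log|y|$ is the maximum of $k$ affine functions of the variables $\log|x_i|$. For coefficients of either sign, this comparison is the Real Maslov Dequantization of \citet{KKL24}, who bound its error at small temperature using anti-concentration. We need it at temperature one, and Lemma~\ref{lem:cancel} gives the bound we use. The global algorithms for max-affine regression \citep{GPGR22,Zhou26} are analyzed for Gaussian covariates and do not apply here. The variables $\log|x_i|$ are dependent and non-Gaussian, the error does not vanish, and some monomials may almost never be the largest.

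Instead, we condition on at most $2k-1$ covariates being tiny. Multiplying them by large factors then has a large effect on the monomials that contain them. It has almost no effect on the other covariates, however strong the correlations are. This lets us test whether a rescaling $x_i\mapsto e^{v_i}x_i$ acts on $f$ as multiplication by a constant $e^\lambda$, which would mean that $\langle\alpha_j,v\rangle=\lambda$ for all $j$. Such relations determine the exponents from their values on $k-1$ coordinates.

The test may accept a relation that is false for a monomial too small to be seen. The main step is to prove that this cannot happen to all monomials at once. If every monomial violated some accepted relation, we could condition on all the covariates in these relations together. Some monomial is the largest at each point of that region, and a polynomial statistic of degree $2k$ would detect the violation. The statistic is a product of squared affine residuals, a device familiar from generalized principal component analysis \citep{VMS05}.

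\paragraph{Elimination}
To expose the smaller monomials, we remove those already found by interpolation. The existence of good interpolation points follows from a maximum-volume argument, as for barycentric spanners \citep{AK08}, together with sample compression \citep{LW86}. Setting a factor to zero in order to simplify a sum of products is standard for depth-three arithmetic circuits \citep{DS07,KS09}. Our conditioning is a statistical counterpart of that step.

\paragraph{Paper organization}
Section~\ref{sec:one} describes the symmetry test and its guarantee for finding one new monomial. Section~\ref{sec:all} gives the full algorithm and proves the main theorem. Section~\ref{sec:disc} discusses limitations. The appendices contain the remaining proofs.

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$, and $[v]_S$ for the restriction of a vector to an index set $S$. The $i$th entry of $\alpha_j$ is $\alpha_{j,i}$. The function $\clip$ projects $[-\infty,\infty]$ onto $[-1,1]$. Logarithms are natural, and $C,C_0$ are absolute constants. Running time counts arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$ on real numbers.

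\section{Recovery of One Monomial}\label{sec:one}

\subsection{Symmetry Test Algorithm}

The algorithm knows $k$, $D$ and a number $\kappa\in(0,1]$, but not the distribution of $x$. It receives three independent batches of $n$ examples. For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\Lambda=C_0kD/\kappa,\qquad \eta=\Lambda^{-10k},\qquad H=20k\log\Lambda,\qquad B=15k^2\log\Lambda,\\
R=4kB,\qquad K=4DH+2R,\qquad h=e^{-3R}.
\end{gathered}
\end{equation}
Here $\eta$ is the tolerance of the test and $B$ bounds the cancellation among monomials. The number $R$ is the logarithmic size of a rescaling, $h$ is the scale of the tiny covariates, and $H$ and $K$ are clipping levels.

For $U\subset[d]$, a \emph{shift} is a vector $w\in\R^d$ supported on $U$ with $\|w\|_\infty\le R$. It defines the box
\[
\mathcal B_{U,w}\triangleq\{x\in\R^d:\ he^{w_i}\le x_i\le 2he^{w_i}\ \text{ for all } i\in U\}.
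\]
For $x\in\mathcal B_{U,w}$, let $\tilde x_i=x_i/(he^{w_i})$ if $i\in U$, and $\tilde x_i=x_i$ otherwise. Given a function $g$ and an offset $\mu\in\R$, define $u\in[-1,1]^{d+1}$ by
\begin{equation}\label{eq:features}
u_0=\clip\Big(\frac{\log|g(x)|-\mu}{K}\Big),\qquad u_l=\clip\Big(\frac{\log|\tilde x_l|}{H}\Big),\quad l\in[d].
\end{equation}
Let $m(g,U,w,\mu)$ be the vector of expectations of all monomials of degree at most $2k$ in $u$, conditional on $x\in\mathcal B_{U,w}$. Let $\hat m(g,U,w,\mu)$ be the corresponding vector of averages over the examples of the third batch that lie in the box. It is set to zero if there are none.

The rescalings come from a finite family. For $S\subset[d]$ with $|S|\le k-1$ and $i\notin S$, let $\mathcal V_{S,i}$ be the set of vectors $v\in\R^d$ supported on $S\cup\{i\}$ such that
\[
v_i=1,\qquad \|v\|_\infty\le1,\qquad Qv\in\mathbb Z^d\ \text{ for some integer } 1\le Q\le (kD)^k .
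\]
Its cardinality is at most $(3(kD)^k)^k\le\Lambda^{k^2}$.

Algorithm~\ref{alg:extend} takes a set $\mathcal A$ of exponent vectors already found and a guess $\beta$ for the restriction of a new exponent vector to $S$. It fills in the other entries one at a time. Every function $g$ that it uses can be evaluated on an example, because $f(x)=y$ is observed.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$\mathrm{Extend}(S,\beta,\mathcal A)$}\label{alg:extend}
\KwIn{$S\subset[d]$ with $|S|\le k-1$, a vector $\beta\in\{0,\dots,D\}^S$, and a set $\mathcal A$ of at most $k-1$ exponent vectors}
$\mathcal G\gets\varnothing$\;
\For{each set of $|\mathcal A|$ examples in the first batch that has a unique interpolant $p\in\mathrm{span}\{x^\alpha:\alpha\in\mathcal A\}$, where $p=0$ if $\mathcal A=\varnothing$}{
add $g=(f-p)/|y'-p(x')|$ to $\mathcal G$ for each $(x',y')$ in the second batch with $y'\ne p(x')$\;}
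$[\hat\alpha]_S\gets\beta$\;
\For{$i\in[d]\setminus S$}{
Call $t\in\{0,\dots,D\}$ \emph{accepted} if there is $v\in\mathcal V_{S,i}$ such that, with $\lambda=t+\langle\beta,[v]_S\rangle$,
\begin{equation}\label{eq:test}
\big\|\hat m(g,U,\sigma Rv,\sigma R\lambda)-\hat m(g,U,0,0)\big\|_\infty\le12\eta
\end{equation}
for all $g\in\mathcal G$, all $\sigma\in\{\pm1\}$, and all $U\supset S\cup\{i\}$ with $|U|\le2k-1$\;
$\hat\alpha_i\gets$ the smallest accepted value, or $0$ if there is none\;}
\KwOut{$\hat\alpha$}
\end{algorithm}

\subsection{Theoretical Analysis of the Symmetry Test}

Two assumptions on the covariates are in force throughout.

\begin{assumption}[Log-concavity]\label{as:lc}
We have $x=Wz$, where $z\in\R^q$ has a log-concave density, mean zero and identity covariance. The rows $W_1,\dots,W_d$ of $W$ are unit vectors. The dimension $q$ is arbitrary.
\end{assumption}

\begin{assumption}[Sparse eigenvalue]\label{as:eig}
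Every principal submatrix of $\Sigma=WW^\top$ of order at most $2k$ has smallest eigenvalue at least $\kappa$.
\end{assumption}

Assumption~\ref{as:lc} describes all centered log-concave distributions with unit variances, including the degenerate ones. Algorithm~\ref{alg:extend} is meant to be run with a set $S$ of the following kind.

\begin{definition}\label{def:anchor}
A set $S\subset[d]$ with $|S|\le k-1$ is an \emph{anchor set} if, for every $i\notin S$, some $v\in\mathcal V_{S,i}$ satisfies $\langle\alpha_1,v\rangle=\dots=\langle\alpha_k,v\rangle$.
\end{definition}

\begin{lemma}\label{lem:anchor}
An anchor set exists. For any anchor set $S$, the vectors $[\alpha_1]_S,\dots,[\alpha_k]_S$ are distinct.
\end{lemma}
\begin{proof}
If $k=1$, take $S=\varnothing$. Otherwise the matrix $E$ with rows $\alpha_j-\alpha_1$ has some rank $r$ with $1\le r\le k-1$. Choose an $r\times r$ submatrix whose determinant has the largest absolute value $Q$, and let $S$ index its columns. Then $Q$ is an integer and $1\le Q\le r!D^r\le(kD)^k$.

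Fix $i\notin S$. By Cramer's rule and maximality, on the chosen rows column $i$ is a combination of the columns in $S$ with coefficients $\theta_s\in[-1,1]\cap Q^{-1}\mathbb Z$. The chosen rows span the row space, so the same relation holds on all rows. The vector $v\in\mathcal V_{S,i}$ with $[v]_S=-\theta$ therefore satisfies $Ev=0$.

For the second claim, suppose that $[\alpha_j]_S=[\alpha_l]_S$. The relations in Definition~\ref{def:anchor} give $\alpha_{j,i}=\alpha_{l,i}$ for all $i\notin S$, so $j=l$.
\end{proof}

\begin{theorem}\label{thm:one}
Suppose that Assumptions~\ref{as:lc} and~\ref{as:eig} hold. Let $S$ be an anchor set, let $\delta\in(0,1/2]$, and let
\begin{equation}\label{eq:n}
n\ge\Lambda^{700k^4}\log(d/\delta).
\end{equation}
Then, with probability at least $1-\delta$, for every $J\subsetneq[k]$ there is $j\in[k]\setminus J$ such that
\[
\mathrm{Extend}\big(S,[\alpha_j]_S,\{\alpha_l\}_{l\in J}\big)=\alpha_j .
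\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
We comment on Assumption~\ref{as:eig}.
\begin{enumerate}
\item The order $2k$ cannot be lowered. If at most $2k$ covariates satisfy a linear relation, splitting it into two halves gives distinct linear functions, each with at most $k$ terms, that agree almost surely.
\item The assumption does not involve $D$. The covariates in a single monomial may be linearly dependent, and their number may far exceed the rank of $\Sigma$.
\item It permits low rank and high correlation together. There are $d$ unit vectors $\omega_i$ in dimension $\mathcal O(k^2\log d)$ whose pairwise inner products are at most $1/(4k)$ in absolute value. For $\kappa\le1/2$, the rows $W_i=(\sqrt{1-2\kappa},\sqrt{2\kappa}\,\omega_i)$ satisfy the assumption by Gershgorin's theorem. All their correlations are at least $1-3\kappa$.
\end{enumerate}
\end{remark}

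\section{Exact Recovery of Sparse Polynomials}\label{sec:all}

\subsection{Elimination Algorithm}

Theorem~\ref{thm:one} leaves three things unknown: the anchor set, the exponents on it, and the order in which the monomials can be found. For fixed $k$ there are only polynomially many possibilities. Algorithm~\ref{alg:full} tries them all and checks each result against the data.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Sparse polynomial recovery}\label{alg:full}
\KwIn{three batches of $n$ examples, and the parameters $k,D,\kappa$}
\For{each $S\subset[d]$ with $|S|\le k-1$ and each sequence $\beta_1,\dots,\beta_k\in\{0,\dots,D\}^S$}{
\For{$j=1,\dots,k$}{$\hat\alpha_j\gets\mathrm{Extend}(S,\beta_j,\{\hat\alpha_1,\dots,\hat\alpha_{j-1}\})$\;}
\If{some $\hat f\in\mathrm{span}\{x^{\hat\alpha_1},\dots,x^{\hat\alpha_k}\}$ fits all the examples}{\Return{$\hat f$}\;}}
\end{algorithm}

\subsection{Theoretical Analysis of Elimination}

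The following theorem is the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:lc} and~\ref{as:eig} hold. Let $\delta\in(0,1/2]$ and
\[
n=\big\lceil (C_0kD/\kappa)^{700k^4}\log(d/\delta)\big\rceil .
\]
For every $f$ of the form \eqref{eq:model}, Algorithm~\ref{alg:full} returns the exact exponents and coefficients of $f$ with probability at least $1-\delta$. It uses $3n$ examples and runs in time $(dn)^{\mathcal O(k)}$. The probability that it returns any other polynomial is zero.
\end{theorem}

The final check relies on the next lemma, which is proved in Appendix~\ref{app:ident}.

\begin{lemma}\label{lem:ident}
Almost surely, for every $r\le2k$, the matrix of values of any $r$ distinct monomials at any $r$ of the examples is nonsingular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm returns $\hat f$, then $f-\hat f$ has at most $2k$ monomials and vanishes at $3n\ge2k$ examples. By Lemma~\ref{lem:ident}, all its coefficients are zero almost surely.

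Fix an anchor set $S$, and suppose that the event of Theorem~\ref{thm:one} occurs. Start from $J=\varnothing$ and repeatedly add to $J$ the index provided by that theorem. This gives an ordering $j_1,\dots,j_k$ of $[k]$. On the guess $\beta_r=[\alpha_{j_r}]_S$, $r\in[k]$, the algorithm computes $\hat\alpha_r=\alpha_{j_r}$ for every $r$. The check then succeeds, so the algorithm returns a polynomial.

There are at most $(d+1)^k(D+1)^{k^2}$ guesses. A call of Algorithm~\ref{alg:extend} ranges over at most $d$ indices $i$, $(D+1)\Lambda^{k^2}$ pairs $(t,v)$, $n^k$ functions $g$, $(d+1)^{2k}$ sets $U$, and $(d+2)^{2k}$ moments. Each average takes time polynomial in $d$ and $n$. Since $(D+1)^{k^2}\le\Lambda^{k^2}\le n$, the total is $(dn)^{\mathcal O(k)}$.
\end{proof}

If $k$ is only an upper bound on the number of monomials, one can run the algorithm for each smaller value as well. By the first paragraph of the proof, any polynomial returned is correct.

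\section{Discussion}\label{sec:disc}

For every fixed number of monomials, sparse polynomials of arbitrary degree can be recovered attribute-efficiently in polynomial time under centered log-concave covariates. The only condition on the correlations is the one already needed to identify sparse linear functions.

The result has three limitations. First, the exponent $\mathcal O(k^4)$ and the constants are large, and the algorithm is not meant for practical use. We do not know whether a bound polynomial in $k$ is possible. Second, the responses are exact. Elimination relies on this, because one monomial may be arbitrarily small relative to the others. A guarantee under noise would need an additional condition on the signal strength. Third, the analysis uses centering to ensure that examples occur near the intersections of the hyperplanes $\{x_i=0\}$. Covariates that stay far from zero would require a different argument.

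\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:main}

We compare the examples in each box with a reference model in which the tiny covariates are exactly independent of the others. Fix the anchor set $S$. Call $U$ \emph{admissible} if $S\subset U\subset[d]$ and $1\le|U|\le2k-1$. For each admissible $U$, Lemma~\ref{lem:decouple} provides a random vector $\xi\in\R^d$ that approximates $\tilde x$ in every box $\mathcal B_{U,w}$. Its law does not depend on $w$.

Let $g=\sum_{j=1}^kg_jx^{\alpha_j}$ be a nonzero combination of the true monomials. On $\mathcal B_{U,w}$ we have $g(x)=g_{U,w}(\tilde x)$, where
\begin{equation}\label{eq:gw}
g_{U,w}(\xi)\triangleq\sum_{j=1}^k g_j\,h^{\|[\alpha_j]_U\|_1}\,e^{\langle\alpha_j,w\rangle}\,\xi^{\alpha_j}.
\end{equation}
Define
\[
Y_w=\log|g_{U,w}(\xi)|,\qquad b_j=\log\big|g_jh^{\|[\alpha_j]_U\|_1}\big|,\qquad L_j=b_j+\sum_{l=1}^d\alpha_{j,l}\log|\xi_l| .
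\]
The $j$th term of \eqref{eq:gw} has absolute value $\exp(L_j+\langle\alpha_j,w\rangle)$. Let $m^\circ(g,U,w,\mu)$ be the moment vector obtained by using $Y_w$ and $\xi$ in place of $\log|g(x)|$ and $\tilde x$ in \eqref{eq:features}.

For $J\subsetneq[k]$, let $\mathcal G_J$ be the family built by Algorithm~\ref{alg:extend} from $\mathcal A=\{\alpha_l\}_{l\in J}$. It does not depend on $\beta$. Each of its members is a combination of the true monomials with $g_j\ne0$ for $j\notin J$. We write
\[
M=\max_{j\notin J}L_j,\qquad b^\star=\max_{j\notin J}b_j .
\]
The next lemma, proved in Appendix~\ref{app:events}, contains everything that we need from the sample.

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, the following statements hold for all $J\subsetneq[k]$ and all admissible $U$.
\begin{enumerate}
\item[(i)] For every $g\in\mathcal G_J$, and every pair $(w,\mu)$ that can occur with $U$ in \eqref{eq:test},
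\[
\|\hat m(g,U,w,\mu)-m^\circ(g,U,w,\mu)\|_\infty\le6\eta .
\]
\item[(ii)] Some $g\in\mathcal G_J$ satisfies $|b^\star|\le DH+B$ and $\P_\xi(|Y_0-M|\le B)\ge1-3\eta$.
\end{enumerate}
\end{lemma}

Assume that (i) and (ii) hold, and fix $J\subsetneq[k]$. All probabilities and expectations in the rest of this section are over $\xi$.

\paragraph{Step 1: the true exponents are accepted.}
Let $j\notin J$, $\beta=[\alpha_j]_S$ and $i\notin S$. Take $v$ from Definition~\ref{def:anchor} and $t=\alpha_{j,i}$. Then $\lambda=\langle\alpha_l,v\rangle$ for every $l\in[k]$. By \eqref{eq:gw},
\[
g_{U,\sigma Rv}=e^{\sigma R\lambda}g_{U,0},
\]
so $m^\circ(g,U,\sigma Rv,\sigma R\lambda)=m^\circ(g,U,0,0)$. Statement (i) now gives \eqref{eq:test}.

\paragraph{Step 2: one set $U$ that contains all the errors.}
Suppose, for a contradiction, that for every $j\notin J$ the output on $\beta=[\alpha_j]_S$ differs from $\alpha_j$. By Step 1, every output entry outside $S$ is an accepted value. So for each $j\notin J$ there are an index $i_j\notin S$ and an accepted value $t_j\ne\alpha_{j,i_j}$. Let $v_j$ and $\lambda_j$ witness its acceptance. Then
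\[
\langle\alpha_j,v_j\rangle-\lambda_j=\alpha_{j,i_j}-t_j
\]
is a nonzero integer. Let $\sigma_j$ be its sign, and put $w_j=\sigma_jRv_j$ and $\mu_j=\sigma_jR\lambda_j$. It follows that
\begin{equation}\label{eq:gain}
\langle\alpha_j,w_j\rangle-\mu_j\ge R .
\end{equation}

Set $U=S\cup\{i_j:j\notin J\}$. This set has at most $(k-1)+k$ elements, so it is admissible and it occurs in the test for every $j\notin J$. Fix the function $g$ given by (ii) for this $U$. By \eqref{eq:test} and (i),
\begin{equation}\label{eq:match}
\|m^\circ(g,U,w_j,\mu_j)-m^\circ(g,U,0,0)\|_\infty\le24\eta\qquad\text{for all }j\notin J .
\end{equation}

\paragraph{Step 3: a polynomial statistic.}
Let $\mathcal K=\{j\notin J:b_j\ge b^\star-2DH\}$. This set is nonempty, and $|b_j|\le3DH+B$ for $j\in\mathcal K$. Define
\[
F(u)=\prod_{l\in\mathcal K}\Big(Ku_0-b_l-H\sum_{i=1}^d\alpha_{l,i}u_i\Big)^2 .
\]
This is a nonnegative polynomial of degree at most $2k$. The absolute values of its coefficients sum to at most
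\[
(K+4DH+B)^{2k}\le(2K)^{2k}\le\Lambda^{8k},
\]
where we used $2K\le400k^3D\log\Lambda\le\Lambda^4$. In particular, $F\le\Lambda^{8k}$ on $[-1,1]^{d+1}$.

Let $F_0$ be the value of $F$ at the reference features for $(w,\mu)=(0,0)$. Let $F_j$ be its value at the reference features for $(w_j,\mu_j)$. All these variables are functions of the same vector $\xi$. By \eqref{eq:match},
\begin{equation}\label{eq:Fmatch}
\E F_j\le\E F_0+24\eta\Lambda^{8k}\qquad\text{for all }j\in\mathcal K .
\end{equation}

\paragraph{Step 4: the statistic detects a violation.}
Let $\mathcal E$ be the event on which
\begin{enumerate}
\item[(a)] $\big|\log|\xi_l|\big|\le H$ for every relevant $l$;
\item[(b)] $|Y_0-M|\le B$;
\item[(c)] $Y_{w_j}\ge L_j+\langle\alpha_j,w_j\rangle-B$ for every $j\in\mathcal K$.
\end{enumerate}
Condition (a) fails with probability at most $\eta$ by Lemma~\ref{lem:decouple}(b). Condition (b) fails with probability at most $3\eta$ by (ii). Condition (c) fails with probability at most $k\eta$ by Lemma~\ref{lem:transfer}(b). Hence $\P(\mathcal E^c)\le5k\eta\le1/2$.

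On $\mathcal E$ we have $|L_j-b_j|\le DH$ for all $j\notin J$. The maximum $M$ is therefore attained in $\mathcal K$, and $|M|\le2DH+B$. It follows that $|Y_0|\le K$, so no feature that enters $F_0$ is changed by clipping. Thus
\begin{equation}\label{eq:upper}
F_0=\prod_{l\in\mathcal K}(Y_0-L_l)^2\le\Gamma\triangleq\prod_{l\in\mathcal K}(M-L_l+B)^2\qquad\text{on }\mathcal E.
\end{equation}

Now fix an outcome in $\mathcal E$, and let $j\in\mathcal K$ satisfy $L_j=M$. By (c) and \eqref{eq:gain},
\[
Y_{w_j}-\mu_j\ge M+R-B.
\]
The right-hand side is at most $2DH+R\le K$. So the clipped feature that enters $F_j$ also satisfies $Ku_0\ge M+R-B$. Consequently,
\[
F_j\ge\prod_{l\in\mathcal K}(M-L_l+R-B)^2\ge\Big(\frac{R-B}{B}\Big)^2\Gamma\ge9k\,\Gamma .
\]
In the second inequality, the factor with $l=j$ supplies the ratio, and every other factor is at least the corresponding factor of $\Gamma$. The last inequality uses $R=4kB$. Since $F$ is nonnegative,
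\begin{equation}\label{eq:lower}
\sum_{j\in\mathcal K}F_j\ge9k\,\Gamma\,\mathbf 1_{\mathcal E}.
\end{equation}

Put $A=\E[\Gamma\mathbf 1_{\mathcal E}]$. Since $\Gamma\ge1$, we have $A\ge1/2$. By \eqref{eq:upper}, $\E F_0\le A+5k\eta\Lambda^{8k}$. Combining this with \eqref{eq:Fmatch} and \eqref{eq:lower} gives
\[
9kA\le\sum_{j\in\mathcal K}\E F_j\le k\big(A+29k\Lambda^{-2k}\big)\le k(A+1)\le3kA .
\]
This is a contradiction, and Theorem~\ref{thm:one} follows. \qed

\section{Auxiliary Lemmas for Theorem~\ref{thm:one}}\label{app:aux}

We use the following bounds on isotropic log-concave densities. We also use the standard fact that integrating out coordinates of such a density gives another such density.

\begin{lemma}[{\citealp[Theorem 5.14]{LV07}}]\label{lem:LV}
Let $\psi$ be a log-concave density on $\R^r$ with mean zero and identity covariance. Then
\begin{enumerate}
\item[(a)] $2^{-9r\|a\|_2}\psi(0)\le\psi(a)\le2^{9r\|a\|_2}\psi(0)$ whenever $\|a\|_2\le1/9$;
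\item[(b)] $\psi(a)\le2^{2r+4}\psi(0)$ and $\psi(a)\le2^{8r}r^{r/2}$ for all $a$;
\item[(c)] $\psi(0)\ge2^{-7r}$.
\end{enumerate}
\end{lemma}

The next lemma constructs the reference vector. Its proof is in Appendix~\ref{app:decouple}.

\begin{lemma}\label{lem:decouple}
Let $1\le|U|\le2k-1$. There is a random vector $\xi\in\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] The vector $[\xi]_U$ is uniform on $[1,2]^U$ and independent of the other coordinates.
\item[(b)] For each $l\in[d]$, we have $\P\big(\big|\log|\xi_l|\big|>H\big)\le\eta/(6kD)$.
\item[(c)] Let $w$ be a shift and let $V\subset[d]$ with $|V|\le3kD$. The law of $x$ given $x\in\mathcal B_{U,w}$ can be coupled with $\xi$ so that, with probability at least $1-\eta$, we have $|\tilde x_l/\xi_l-1|\le e^{-R}$ for all $l\in V$.
\end{enumerate}
Moreover, every shift $w$ satisfies $\P(x\in\mathcal B_{U,w})\ge\pi_0\triangleq e^{-10kR}$.
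\end{lemma}

The following bound on cancellation holds for arbitrary real coefficients.

\begin{lemma}\label{lem:cancel}
Let $P(\zeta)=\sum_{j=1}^kG_j\zeta^{a_j}$, where $a_1,\dots,a_k\in\{0,\dots,D\}^U$ are distinct. If $\zeta$ is uniform on $[1,2]^U$, then with probability at least $1-\eta$,
\[
|P(\zeta)|\ge2e^{-B}\max_{j\in[k]}|G_j\zeta^{a_j}| .
\]
\end{lemma}
\begin{proof}
Let $T$ be a polynomial of degree at most $D$ in $\zeta_i$, and let $\epsilon=\eta/k^2$. We first show that
\begin{equation}\label{eq:logder}
\P\Big(|\zeta_i\partial_iT|>\frac{4D^2}{\epsilon}|T|\Big)\le\epsilon .
\end{equation}
Fix the other coordinates. If $T$ then vanishes identically, so does $\partial_iT$. Otherwise $T$ has at most $D$ complex roots. With probability at least $1-\epsilon$, the point $\zeta_i$ is at distance at least $\epsilon/(2D)$ from all of them. In that case $|\partial_iT/T|\le2D^2/\epsilon$, and \eqref{eq:logder} follows from $\zeta_i\le2$.

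Fix $j$. For each $l\ne j$, choose a coordinate $i$ with $a_{l,i}\ne a_{j,i}$, and let $\mathcal D_l=\zeta_i\partial_i-a_{l,i}$. This operator multiplies every monomial by a constant. It annihilates $\zeta^{a_l}$ and multiplies $\zeta^{a_j}$ by a nonzero integer. Applying all $k-1$ operators to $P$ therefore leaves a nonzero integer multiple of $G_j\zeta^{a_j}$.

By \eqref{eq:logder}, each application increases the absolute value at $\zeta$ by a factor of at most $5D^2/\epsilon$, except with probability $\epsilon$. A union bound over $j$ and $l$ shows that, with probability at least $1-\eta$,
\[
\max_j|G_j\zeta^{a_j}|\le(5k^2D^2/\eta)^{k-1}|P(\zeta)|\le\Lambda^{12k^2}|P(\zeta)|\le\tfrac12e^B|P(\zeta)| .\qedhere
\]
\end{proof}

Together, the last two lemmas let us pass between a box and the reference model.

\begin{lemma}\label{lem:transfer}
Let $U$ be admissible, let $w$ be a shift, and let $g$ be a fixed nonzero combination of the true monomials. Let $V$ consist of the relevant indices and at most $2k$ others. Under the coupling of Lemma~\ref{lem:decouple}(c), the following statements hold together with probability at least $1-2\eta$.
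\begin{enumerate}
\item[(a)] $|\tilde x_l/\xi_l-1|\le e^{-R}$ for $l\in V$, and $|\tilde x^{\alpha_j}/\xi^{\alpha_j}-1|\le2De^{-R}$ for $j\in[k]$.
\item[(b)] $|g_{U,w}(\xi)|\ge2e^{-B}\max_{j\in[k]}\exp(L_j+\langle\alpha_j,w\rangle)$.
\item[(c)] $|g(x)/g_{U,w}(\xi)-1|\le\eta/(4k)$.
\end{enumerate}
Statement (b) alone has probability at least $1-\eta$. Moreover, for every $\mu\in\R$,
\begin{equation}\label{eq:bias}
\|m(g,U,w,\mu)-m^\circ(g,U,w,\mu)\|_\infty\le5\eta .
\end{equation}
\end{lemma}
\begin{proof}
We have $|V|\le kD+2k\le3kD$. So (a) holds with probability at least $1-\eta$, by Lemma~\ref{lem:decouple}(c) and $\|\alpha_j\|_1\le D$.

Since $U\supset S$, the vectors $[\alpha_j]_U$ are distinct by Lemma~\ref{lem:anchor}. Condition on the coordinates of $\xi$ outside $U$, and apply Lemma~\ref{lem:cancel} to $\zeta=[\xi]_U$. This gives (b) with probability at least $1-\eta$.

When (a) and (b) hold, a term-by-term comparison gives
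\[
|g_{U,w}(\tilde x)-g_{U,w}(\xi)|\le kDe^{B-R}|g_{U,w}(\xi)|\le\frac{\eta}{4k}|g_{U,w}(\xi)| ,
\]
which is (c).

To prove \eqref{eq:bias}, fix a monomial of degree at most $2k$ in the features, and include its indices in $V$. When (a) and (c) hold, each of its factors differs from the reference value by at most $\eta/(2k)$. Here we use $e^{-R}\le\eta/(4k)$, the bounds $H,K\ge1$, and the fact that $\clip$ is $1$-Lipschitz. All factors lie in $[-1,1]$, so the two products differ by at most $\eta$. The exceptional event contributes at most $2\cdot2\eta$ to the difference of the expectations.
\end{proof}

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:ident}}\label{app:ident}

We prove the following claim by induction on $r$. If every set of at most $r$ of the linear forms $\ell_1,\dots,\ell_d$ is linearly independent, then any $r$ distinct monomials in these forms are linearly independent functions.

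For $r=1$, a product of nonzero forms is nonzero. For $r\ge2$, take a nontrivial relation and discard the terms with zero coefficient. At least two terms remain, so there is an index $i$ at which their exponents are not all equal. Divide the relation by the lowest power of $\ell_i$ that occurs, and restrict it to $\ker\ell_i$. The result is a nontrivial relation among at most $r-1$ distinct monomials in the other forms. Any $r-1$ or fewer of those forms are linearly independent on $\ker\ell_i$. This contradicts the induction hypothesis.

By Assumption~\ref{as:eig}, the claim applies to $\ell_i(z)=\langle W_i,z\rangle$ for all $r\le2k$. The determinant of the matrix in the lemma is therefore a nonzero polynomial in $r$ independent copies of $z$. Since $z$ has a density, it is nonzero almost surely. There are countably many choices of monomials and examples, so the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

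Let $r=|U|$. Choose orthonormal coordinates $z=(a,s)\in\R^r\times\R^{q-r}$ such that the rows $\{W_i\}_{i\in U}$ span the first factor. Then $[x]_U=Ta$ for a matrix $T$ with $TT^\top=[\Sigma]_{U,U}$. Hence $\|a\|_2\le\kappa^{-1/2}\|[x]_U\|_2$, and $|\det T|\le1$ by Hadamard's inequality.

For $l\notin U$, write
\[
x_l=\langle\gamma_l,a\rangle+\langle\gamma'_l,s\rangle .
\]
We have $\|\gamma_l\|_2\le1$. The norm $\|\gamma_l'\|_2$ is the distance from $W_l$ to the span of $\{W_i\}_{i\in U}$. Assumption~\ref{as:eig}, applied to $U\cup\{l\}$, gives $\sqrt\kappa\le\|\gamma'_l\|_2\le1$.

Let $\psi$ be the log-concave density of $z$, and let $\varphi(a)=\int\psi(a,s)\,ds$. Draw $s^\circ$ from the density $\psi(0,\cdot)/\varphi(0)$, and set $\xi_l=\langle\gamma_l',s^\circ\rangle$ for $l\notin U$. Draw $[\xi]_U$ independently and uniformly from $[1,2]^U$. This gives (a). If $q=r$, then $U=[d]$ and the variable $s$ is simply absent.

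\paragraph{A comparison of slices.}
Let $\bar s$ be the orthogonal projection of $s$ onto a subspace. Let $\bar\psi$ be the density of $(a,\bar s)$ obtained by integrating $\psi$, and let $\bar q$ be the dimension of this pair. By Fubini's theorem, the projection $\bar s^\circ$ of $s^\circ$ has density $\bar\psi(0,\cdot)/\varphi(0)$.

Let $0<\theta<1$ and $\|a\|_2\le\theta/9$. Lemma~\ref{lem:LV} gives, for every $\bar s$,
\[
\bar\psi(a/\theta,0)\ge2^{-\bar q}\,\bar\psi(0,0)\ge2^{-7\bar q}\,\bar\psi(0,\bar s).
\]
By log-concavity,
\begin{equation}\label{eq:slice}
\bar\psi\big(a,(1-\theta)\bar s\big)\ge\bar\psi(0,\bar s)^{1-\theta}\,\bar\psi(a/\theta,0)^\theta\ge2^{-7\bar q\theta}\,\bar\psi(0,\bar s).
\end{equation}

\paragraph{Proof of (b).}
The claim is clear for $l\in U$. For $l\notin U$, project onto the line spanned by $\gamma_l'$. Then $\bar q=r+1\le2k$ and $\xi_l=\|\gamma'_l\|_2\,\bar s^\circ$. By Lemma~\ref{lem:LV}, the density of $\bar s^\circ$ is at most $2^{16k}(2k)^k2^{14k}\le\Lambda^k$.

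Next take $\theta=1/2$ in \eqref{eq:slice} and multiply by $\bar s^2$. Integrate over $\bar s\in\R$ and over $a$ in the cube $[0,1/(18\sqrt r)]^r$, whose volume is at least $(648k)^{-k}$. The integral of the left-hand side is at most $8$, by isotropy. Therefore
\[
\E(\bar s^\circ)^2\le8\cdot2^{7k}(648k)^k/\varphi(0)\le\Lambda^k .
\]
The density bound and Chebyshev's inequality give
\[
\P\big(\big|\log|\xi_l|\big|>H\big)\le2\Lambda^k\kappa^{-1/2}e^{-H}+\Lambda^ke^{-2H}\le\Lambda^{1-19k}\le\frac{\eta}{6kD}.
\]

\paragraph{The probability of a box.}
The event $x\in\mathcal B_{U,w}$ has the form $a\in\Omega$ for a parallelepiped $\Omega$. Its volume is at least $(he^{-R})^r=e^{-4Rr}$. Every $a\in\Omega$ satisfies
\[
\|a\|_2\le2\sqrt{2k/\kappa}\;he^R\le\rho\triangleq\Lambda e^{-2R}<1/9 .
\]
By Lemma~\ref{lem:LV}, $\varphi\ge2^{-8r}$ on $\Omega$. Hence $\P(x\in\mathcal B_{U,w})\ge(2^{-8}e^{-4R})^{2k}\ge e^{-10kR}$.

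\paragraph{Proof of (c).}
Project onto the span of $\{\gamma'_l:l\in V\setminus U\}$, so that $\bar q\le5kD$, and put $\theta=9\rho$. By Lemma~\ref{lem:LV}(a), $\varphi\le2^{r\theta}\varphi(0)$ on $\Omega$. Conditional on $a\in\Omega$, the pair $(a,\bar s/(1-\theta))$ has a density whose value at a point $(a,\tau)$ with $a\in\Omega$ is
\[
\frac{(1-\theta)^{\bar q-r}\,\bar\psi(a,(1-\theta)\tau)}{\int_\Omega\varphi}
\ge(1-\theta)^{\bar q}\,2^{-8\bar q\theta}\,\frac{\bar\psi(0,\tau)}{\mathrm{vol}(\Omega)\varphi(0)}
\ge(1-9\bar q\theta)\,\frac{\bar\psi(0,\tau)}{\mathrm{vol}(\Omega)\varphi(0)} .
\]
The first inequality uses \eqref{eq:slice}. The last fraction is the joint density of a uniform point of $\Omega$ and an independent copy of $\bar s^\circ$. So the two laws are within total variation distance $9\bar q\theta\le\eta/2$.

A uniform point of $\Omega$ corresponds to a uniform $[\tilde x]_U$ in $[1,2]^U$. Hence there is a coupling under which, with probability at least $1-\eta/2$,
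\[
[\tilde x]_U=[\xi]_U\qquad\text{and}\qquad \tilde x_l=\langle\gamma_l,a\rangle+(1-\theta)\xi_l\quad\text{for } l\in V\setminus U.
\]
By (b), with probability at least $1-\eta/2$ we also have $|\xi_l|\ge e^{-H}$ for all $l\in V$. On the intersection of these events,
\[
|\tilde x_l/\xi_l-1|\le\rho e^H+\theta\le10\Lambda e^{H-2R}\le e^{-R}\qquad\text{for all }l\in V .
\]
This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:events}}\label{app:events}

By Lemma~\ref{lem:decouple} and the Chernoff bound, a given box contains at least $\pi_0n/2\ge k$ examples of a given batch, except with probability $e^{-\pi_0n/8}$.

\paragraph{Proof of (i).}
Condition on the first two batches, which fixes the families $\mathcal G_J$. By Hoeffding's inequality, a given entry of $\hat m(g,U,w,\mu)$ is within $\eta$ of the corresponding entry of $m(g,U,w,\mu)$, except with probability $3e^{-\pi_0\eta^2n/8}$. Together with \eqref{eq:bias}, this gives the bound $6\eta$ for that entry. The number of choices of $J$, $g$, $U$, $(w,\mu)$ and the entry is at most
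\[
2^k\cdot n^k\cdot(d+1)^{2k}\cdot\big(1+2d\Lambda^{k^2}(D+1)^k\big)\cdot(d+2)^{2k}\le(dn)^{Ck}.
\]

\paragraph{Proof of (ii).}
Fix $J$ and $U$, and write $\mathcal B=\mathcal B_{U,0}$. Let
\[
f_J=\sum_{j\in J}c_jx^{\alpha_j},\qquad N(x)=\max_{j\notin J}|c_jx^{\alpha_j}|,\qquad \Phi(x)=\big(x^{\alpha_j}/N(x)\big)_{j\in J}.
\]
We have $N(x)>0$ almost surely. We first show that, with high probability, one of the interpolants $p$ in Algorithm~\ref{alg:extend} satisfies
\begin{equation}\label{eq:goodp}
\P\big(|f(x)-p(x)|>k^2N(x)\ \big|\ x\in\mathcal B\big)\le\eta .
\end{equation}
For $J=\varnothing$ this holds with $p=0$, so assume that $J\ne\varnothing$.

Among the examples of the first batch that lie in $\mathcal B$, choose $x^{(1)},\dots,x^{(|J|)}$ to maximize the absolute value of $\det\big(\Phi(x^{(1)}),\dots,\Phi(x^{(|J|)})\big)$. The maximum is nonzero by Lemma~\ref{lem:ident}. Let $p$ be the interpolant at these points.

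Let $x$ be any example of the first batch in $\mathcal B$. By Cramer's rule and maximality, $\Phi(x)=\sum_r\theta_r\Phi(x^{(r)})$ with all $|\theta_r|\le1$. The function $(p-f_J)/N$ is linear in $\Phi$, and $p=f$ at the chosen points. Hence
\[
\frac{|p(x)-f_J(x)|}{N(x)}\le\sum_{r=1}^{|J|}\frac{|f(x^{(r)})-f_J(x^{(r)})|}{N(x^{(r)})}\le|J|\,(k-|J|).
\]
Adding $|f(x)-f_J(x)|\le(k-|J|)N(x)$ gives $|f(x)-p(x)|\le k^2N(x)$. Thus the set
\[
\{x\in\mathcal B:|f(x)-p(x)|>k^2N(x)\}
\]
contains no example of the first batch.

Now consider any fixed set of $|J|$ positions in the first batch. Its interpolant is independent of the other examples. If that interpolant violates \eqref{eq:goodp}, the corresponding set has probability more than $\eta\pi_0$. It then misses all the other examples with probability at most $e^{-\eta\pi_0(n-k)}$. By a union bound, the interpolant chosen above satisfies \eqref{eq:goodp} except with probability $n^ke^{-\eta\pi_0(n-k)}$.

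It remains to normalize. Condition on the first batch, take $p$ satisfying \eqref{eq:goodp}, and apply Lemma~\ref{lem:transfer} to $g=f-p$ with $w=0$. With probability at least $1-3\eta$ under the coupling, statements (a)--(c) of that lemma hold and $|g(x)|\le k^2N(x)$. On this event $N(x)\le2e^M$, and $|g(x)|$ is within a factor of two of $|g_{U,0}(\xi)|$. Therefore
\[
2e^{M-B}\le|g_{U,0}(\xi)|\le4k^2e^M\le\tfrac12e^{M+B}.
\]
So both $Y_0$ and $\log|g(x)|$ are within $B$ of $M$ on this event. In particular, $\P_\xi(|Y_0-M|\le B)\ge1-3\eta$.

By Lemma~\ref{lem:decouple}(b), we also have $|M-b^\star|\le DH$ with probability at least $1-\eta$. Hence
\[
\P\Big(\big|\log|g(x)|-b^\star\big|\le DH+B\ \Big|\ x\in\mathcal B\Big)\ge1-4\eta\ge\frac12 .
\]
Except with probability $e^{-\pi_0n/2}$, the second batch contains a point $x'$ with $\big|\log|g(x')|-b^\star\big|\le DH+B$. The function $g/|g(x')|$ belongs to $\mathcal G_J$. This normalization subtracts $\log|g(x')|$ from $b^\star$ and leaves $Y_0-M$ unchanged, so the normalized function satisfies (ii).

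\paragraph{The total failure probability.}
Summing the bounds above over all choices gives at most $(dn)^{Ck}e^{-\pi_0\eta^2n/8}$, after enlarging $C$. By \eqref{eq:params},
\[
\pi_0\eta^2=\Lambda^{-600k^4-20k}\ge\Lambda^{-620k^4}.
\]
Write $n=\Lambda^{700k^4}\nu$, so that $\nu\ge\log(d/\delta)\ge\log2$ by \eqref{eq:n}. When $C_0$ is large enough,
\[
\frac{\pi_0\eta^2n}{8}\ge\frac{\Lambda^{80k^4}\nu}{8}\ge Ck\big(\log d+700k^4\log\Lambda+\log\nu\big)+\log\frac1\delta=Ck\log(dn)+\log\frac1\delta .
\]
The failure probability is therefore at most $\delta$. \qed

\end{document}
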